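# The mixing time of the Gibbs sampler for the intrinsic conditional autoregressive model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one-at-a-time Gibbs sampler with centering on the fly for the intrinsic conditional autoregressive model is known to converge to a singular Gaussian distribution. We determine how many sweeps this takes. We allow any connected weighted graph on $n$ subregions and any fixed updating order, and we consider the worst starting value of energy at most $R^2$, where $R\ge0$. At any fixed accuracy, the total variation mixing time equals that of an Ornstein–Uhlenbeck process up to an additive error of $O(\log^2(n+R))$ sweeps. That process depends only on the spectrum of the normalized graph Laplacian, and the constant in the error depends only on the accuracy. Hence, changing the updating order changes the mixing time by $O(\log^2(n+R))$ sweeps. A family of weighted cycles shows that the squared logarithm is optimal.

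*Key words and phrases.* Cutoff, Gauss–Seidel iteration, ICAR models, scan order, total variation.

## 1 Introduction

Intrinsic conditional autoregressive (ICAR) models are standard priors for spatial random effects (Besag, York and Mollié, 1991). Their precision matrix $\tau H$ is singular, so they are commonly simulated by updating one subregion at a time and subtracting the average after each sweep. Ferreira (2019) proved that this algorithm converges to $N(0,\tau^{-1}H^+)$, the distribution proposed by Keefe, Ferreira and Franck (2018). That theorem does not say how long the algorithm must run, or whether the arbitrary numbering of the subregions matters.

Earlier work on these questions is of three kinds. First, the asymptotic rate of a Gaussian Gibbs sampler with a deterministic scan is the spectral radius of a Gauss–Seidel matrix (Amit and Grenander, 1991, Roberts and Sahu, 1997). Young (1954) computed this radius for consistent orderings. For positive definite matrices with nonpositive off-diagonal entries, Varga (1959) showed that all orderings have the same rate to first order when convergence is slow. These results describe a single eigenvalue of a nonnormal matrix, which does not determine the mixing time.

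Second, for general target distributions, the scan order can change the mixing time by a factor polynomial in the dimension (He et al., 2016). The general comparisons between scans are accordingly multiplicative (Gaitonde and Mossel, 2024, Kwon, 2026).

Third, there are sharp results for the Gaussian free field with a boundary when the sites are updated at random. Ganguly and Gheissari (2023) proved cutoff on two-dimensional boxes. Bristiel (2026) obtained the limit profile on general graphs, for superharmonic starting values whose energy satisfies certain growth conditions. These results do not cover a deterministic scan.

Here we strengthen the theorem of Ferreira (2019) without adding assumptions. For every connected weighted graph and every fixed order, we find the mixing time from starting values of energy at most $R^2$, at fixed accuracy, up to $O(\log^2(n+R))$ sweeps. We also show that this error is optimal. The error is additive and does not involve the weights or the spectral gap. For example, take a planar map with unit weights and bounded degrees, and let $R=\sqrt n$. The mixing time is then at least of order $n\log n$, and all $n!$ orders agree on it to within $O(\log^2 n)$. To our knowledge, no such additive estimate was previously available.

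The proof estimates all singular values of all powers of the Gauss–Seidel matrix, with constants free of the dimension. The leading effect of the order is a skew-symmetric perturbation, which moves singular values only at second order. We borrow two techniques. One is contour integration for sectorial operators, as in Cachia and Zagrebnov (2001) and Badea and Seifert (2016). The other is the logarithmic convexity method of Agmon and Nirenberg (1967), of which we prove a discrete version.

Section 2 fixes the model, and Section 3 describes the sampler and the process with which we compare it. Section 4 states and proves the theorems. Section 5 discusses their scope. The lemmas are proved in the Appendix.

## 2 Intrinsic conditional autoregressive model

Let $n\ge2$. Let $g_{ij}=g_{ji}\ge0$, with $g_{ii}=0$, be the weights of a connected graph on $\{1,\dots,n\}$. Put $h_i=\sum_jg_{ij}$ and $D=\operatorname{diag}(h_1,\dots,h_n)$. Let $L$ be the strictly lower triangular part of $(g_{ij})$, and put $H=D-L-L'$. Then
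$$\phi'H\phi=\sum_{i<j}g_{ij}(\phi_i-\phi_j)^2 .$$
For $\tau>0$, the sum-zero ICAR distribution is $\Pi=N(0,\tau^{-1}H^+)$, where $H^+$ is the Moore–Penrose inverse. We call $\tau\phi'H\phi$ the *energy* of $\phi$. Its mean under $\Pi$ is $p=n-1$.

The matrix $D^{-1}H$ has a simple eigenvalue $0$, with eigenvector $\mathbf 1$. Its other eigenvalues,
$$0<\lambda_1\le\dots\le\lambda_p\le2,$$
do not depend on the numbering of the subregions. Choose corresponding eigenvectors, orthonormal with respect to $H$, as the columns of an $n\times p$ matrix $V$. Then
$$V'HV=I,\qquad V'DV=\operatorname{diag}(\lambda_k^{-1}),\qquad V'D\mathbf 1=0,\qquad HVV'H=H. \tag{1}$$
The last identity holds because both sides agree on $\mathbf 1$ and on the columns of $V$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ for the singular values of $X$. The standard Gaussian distribution on $\mathbb R^p$, and also its density, is denoted by $\gamma$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between occurrences.

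## 3 The sampler and its continuous-time counterpart

Any fixed updating order becomes $1,\dots,n$ after renumbering.

**Algorithm 3.1 (Gibbs sampler with centering on the fly).** *Choose $\phi_0\in\mathbb R^n$. For $t=1,2,\dots$, perform the following sweep.*

1. *For $i=1,\dots,n$, draw*
$$\phi^*_{ti}\sim N\Big(h_i^{-1}\Big\{\sum_{j<i}g_{ij}\phi^*_{tj}+\sum_{j>i}g_{ij}\phi_{t-1,j}\Big\},\ (\tau h_i)^{-1}\Big).$$
2. *Set $\phi_t=P\phi_t^*$, where $P=I-n^{-1}\mathbf 1\mathbf 1'$.*

Let $M=D-L$. As in Ferreira (2019), the algorithm is a vector autoregression:
$$\phi_t=PM^{-1}\big(L'\phi_{t-1}+\tau^{-1/2}D^{1/2}\xi_t\big), \tag{2}$$
where the $\xi_t$ are independent $N(0,I)$ vectors.

The state space is unbounded. Like Bristiel (2026), we therefore measure the size of the starting value by its energy. For $R\ge0$ and $0<\varepsilon<1$, define
$$d_R(t)=\sup_{\tau\phi_0'H\phi_0\le R^2}\|\operatorname{Law}(\phi_t)-\Pi\|_{TV},\qquad t_R(\varepsilon)=\min\{t\in\mathbb N:d_R(t)\le\varepsilon\}.$$
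The case $R=0$ corresponds to starting at zero.

For $\sigma\in[0,1]^p$, write $\Sigma=\operatorname{diag}(\sigma)$ and
$$\Psi_R(\sigma)=\sup_{|z|\le R}\|N(\Sigma z,I-\Sigma^2)-\gamma\|_{TV}.$$
For real $t\ge0$, define
$$\bar d_R(t)=\Psi_R(e^{-2\lambda_1t},\dots,e^{-2\lambda_pt}),\qquad \bar t_R(\varepsilon)=\inf\{t\ge0:\bar d_R(t)\le\varepsilon\}.$$
Thus $\bar t_R(\varepsilon)$ is the mixing time, from the ball of radius $R$, of $p$ independent Ornstein–Uhlenbeck processes with rates $2\lambda_1,\dots,2\lambda_p$. It does not depend on the updating order or on $\tau$.

## 4 Mixing time

The following theorem is our main result.

**Theorem 4.1.** *There is an absolute constant $C$ such that, for every connected weighted graph, every fixed updating order, every $\tau>0$, every $R\ge0$ and every $\varepsilon\in(0,1)$,*
$$|t_R(\varepsilon)-\bar t_R(\varepsilon)|\le C\Big\{\log^2\frac{n+R}{\varepsilon}+\frac1{(1-\varepsilon)^3}\Big\}. \tag{3}$$

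Let $\Phi$ be the standard normal distribution function. Put $\psi(x)=2\Phi(x/2)-1$, $c_\varepsilon=\psi^{-1}(\varepsilon)$ and, for $R>0$,
$$t_*=\frac1{2\lambda_1}\log\frac R{c_\varepsilon}.$$

**Corollary 4.1.**

(a) *From every starting value, $\phi_t$ converges to $\Pi$ in total variation.*

(b) *The values of $t_R(\varepsilon)$ for any two updating orders differ by at most twice the right side of (3).*

(c) *Fix $\varepsilon$. Along any sequence of graphs, orders and radii with $R/n^{1/4}\to\infty$,*
$$t_R(\varepsilon)=t_*+O\Big(\log^2R+\frac{\sqrt n}{\lambda_1R^2}\Big),$$
*where the constant depends only on $\varepsilon$. If also $\lambda_1\log^2R\to0$, then there is cutoff: for every real $s$,*
$$d_R\Big(\Big\lfloor\frac{\log R+s}{2\lambda_1}\Big\rfloor\Big)\to\psi(e^{-s}).$$

Part (a) recovers Theorem 4.1 of Ferreira (2019), which our proof does not use. Planar graphs with unit weights and bounded degrees have $\lambda_1=O(1/n)$ (Spielman and Teng, 2007). For these graphs, all of part (c) applies when $R=n^a$ for a fixed $a>1/4$.

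The next theorem shows that the squared logarithm cannot be replaced by a function of smaller order, either in Theorem 4.1 or in Corollary 4.1(b).

**Theorem 4.2.** *For even $n$, consider the cycle with weights $g_{i,i+1}=1$ for $i<n$ and $g_{1n}=(\log n)/n$. Let $R=n^2$ and fix $\varepsilon\in(0,1)$. For all sufficiently large $n$:*

(a) *the order $1,2,\dots,n$ has $t_R(\varepsilon)\le\bar t_R(\varepsilon)-c\log^2n$;*

(b) *the order that updates all odd sites and then all even sites has $t_R(\varepsilon)\ge\bar t_R(\varepsilon)-C\log n$.*

The proofs use two classical facts and eight lemmas.

**Auxiliary Fact 4.1 (Gaussian isoperimetry; Borell, 1975).** *If $\nu$ is a nondegenerate Gaussian distribution with covariance at most $I$ and $\mathcal E$ is an ellipsoid, then the integral of the density of $\nu$ over $\partial\mathcal E$ is at least $\sqrt{2/\pi}\min\{\nu(\mathcal E),\nu(\mathcal E^c)\}$.*

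**Auxiliary Fact 4.2 (Schneider, 2014).** *Surface area is monotone under inclusion of convex bodies.*

The first two lemmas describe the sampler in the coordinates $z_t=\tau^{1/2}V'H\phi_t$. Define
$$B=I-V'HM^{-1}HV,\qquad S=\operatorname{diag}(s_k),\qquad s_k=\frac1{2\lambda_k}\ge\frac14,$$
$$K_0=\tfrac12(L'-L),\qquad K=V'K_0V.$$
The matrices $K_0$ and $K$ are skew-symmetric.

**Lemma 4.1.** *We have $\|B\|\le1$, $BV'H=V'HM^{-1}L'$ and $z_t\sim N(B^tz_0,\,I-B^t(B^t)')$. Moreover,*
$$d_R(t)=\Psi_R(\sigma_1(B^t),\dots,\sigma_p(B^t)).$$

**Lemma 4.2.** *We have $B=(W-\frac12I)(W+\frac12I)^{-1}$ with $W=S+K+E$, where $E$ is real and symmetric and $0\preceq E\preceq\frac14I$. For $x,y\in\mathbb C^p$,*
$$|x^*Kx|\le x^*Sx,\qquad |x^*Ky|\le|S^{1/2}x||y|+|x||S^{1/2}y|. \tag{4}$$

The next three lemmas control the powers of $B$.

**Lemma 4.3.** *For an integer $m\ge1$, let $F_m=\operatorname{diag}(e^{-2m\lambda_k})$ and $f(w)=\{(w-\frac12)/(w+\frac12)\}^m$. Let $Y_m$ be the skew-symmetric matrix with entries $K_{ik}f[s_i,s_k]$, where $f[\cdot,\cdot]$ is the divided difference of $f$. Then*
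$$B^m=F_m+Y_m+Z_m,\qquad \|Y_m\|\le Cm^{-1/2},\qquad \|Z_m\|\le Cm^{-1}.$$

**Lemma 4.4.** *Let $X=F+Y+Z$ be a sum of real matrices with $\|X\|\le1$. Suppose that $F=\operatorname{diag}(f_k)$ with $1\ge f_1\ge\dots\ge f_p\ge0$, that $Y'=-Y$, and that $\|Y\|^2\le\delta$ and $\|Z\|\le\delta$. Then, for all $k$ and all integers $j\ge1$,*
$$|\sigma_k(X^j)^{2/j}-f_k^2|\le28j\delta .$$

**Lemma 4.5.** *There is an absolute constant $C_1\ge1$ such that, for all $k$ and all integers $j,t\ge1$,*
$$|\sigma_k(B^t)^{2/j}-e^{-4\lambda_kt/j}|\le C_1j^2/t .$$

The next two lemmas convert estimates on singular values into estimates on mixing times.

**Lemma 4.6.**

(a) *$\Psi_R$ is nondecreasing in each coordinate. Hence $d_R$ and $\bar d_R$ are nonincreasing.*

(b) *If $\sigma$ and $\tilde\sigma$ differ only in coordinates where both are at most $1/2$, then $|\Psi_R(\sigma)-\Psi_R(\tilde\sigma)|\le(1+R)\sum_k|\sigma_k-\tilde\sigma_k|$.*

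(c) *$|\Psi_R(\sigma)-\psi(R\max_k\sigma_k)|\le2(\sum_k\sigma_k^4)^{1/2}$.*

**Lemma 4.7.** *Put $\bar t=\bar t_R(\varepsilon)$ and*
$$\alpha=\frac{(1-\varepsilon)^3}{32},\qquad \beta=\varepsilon(1-\varepsilon),\qquad \kappa=\frac{\lambda_1\beta^4}{144(n+R)}.$$
*Then $\alpha\le\lambda_1\bar t<\infty$. Further, $\bar d_R(t)\le\varepsilon-\kappa$ for $t\ge\bar t+1$, and $\bar d_R(t)\ge\varepsilon+\kappa$ for $0\le t\le\bar t-1$.*

The last lemma is needed only for Theorem 4.2.

**Lemma 4.8.** *In the setting of Theorem 4.2, $\lambda_1\sim2\pi^2/n^2$. Put $\ell=\log n$ and $j=\lceil\ell\rceil$, and use the order $1,\dots,n$. There is an absolute constant $c_1>0$ such that, for all large $n$ and all integers $m$ with $|jm-t_*|\le\ell^3$,*
$$\|B^{jm}\|\le\exp\{-2\lambda_1(jm+c_1\ell^2)\}.$$

**Proof of Theorem 4.1.** Use the notation of Lemma 4.7. Let
$$q=\Big\lceil C_2\log\frac{n+R}\beta\Big\rceil,\qquad \Delta=2e^4C_1(q^2+\alpha^{-1}).$$
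Since $(n+R)/\beta\ge8$ and $\alpha\ge\beta^3/32$, we can choose the absolute constant $C_2$ so large that $q\ge2$ and
$$8C_1n(1+R)\,q^3e^{-q}\,\lambda_1/\alpha<\kappa. \tag{5}$$
Fix an integer $t\ge\max(\Delta,\bar t/2)$, and write $\sigma_k=\sigma_k(B^t)$. Then
$$C_1q^2/t\le e^{-4}/2,\qquad 1/t\le2\lambda_1/\alpha .$$

First, suppose that $\lambda_kt\le q$. Apply Lemma 4.5 with $j=\lceil\lambda_kt\rceil\le q$. Both numbers compared in that lemma are at least $e^{-4}/2$. Taking logarithms gives
$$|\log\sigma_k+2\lambda_kt|\le e^4C_1j^3/t .$$
If $\lambda_kt\ge1$, then $j^3/t\le2\lambda_kq^2$. Otherwise $j=1$ and $j^3/t\le2\lambda_k/\alpha$. In both cases,
$$e^{-2\lambda_k(t+\Delta)}\le\sigma_k\le e^{-2\lambda_k(t-\Delta)}. \tag{6}$$

Second, suppose that $\lambda_kt>q$. Apply Lemma 4.5 with $j=q$. Both numbers compared are now at most $e^{-2}$. Hence $\sigma_k$ and $e^{-2\lambda_kt}$ are at most $e^{-q}\le1/2$, and the mean value theorem gives
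$$|\sigma_k-e^{-2\lambda_kt}|\le\frac q2\,e^{2-q}\,\frac{C_1q^2}t\le8C_1q^3e^{-q}\lambda_1/\alpha. \tag{7}$$

Let $\tilde\sigma_k=\sigma_k$ in the first case and $\tilde\sigma_k=e^{-2\lambda_kt}$ in the second. By (5), (7) and Lemmas 4.1 and 4.6(b), we have $|d_R(t)-\Psi_R(\tilde\sigma)|<\kappa$. Every $\tilde\sigma_k$ satisfies the bounds in (6). Therefore Lemma 4.6(a) yields
$$\bar d_R(t+\Delta)-\kappa<d_R(t)<\bar d_R(t-\Delta)+\kappa. \tag{8}$$

For $t=\lceil\bar t+\Delta+1\rceil$, (8) and Lemma 4.7 give $d_R(t)<\varepsilon$. Thus $t_R(\varepsilon)\le\bar t+\Delta+2$.

If $\bar t\ge2\Delta+4$, then $t=\lfloor\bar t-\Delta-1\rfloor$ is at least $\max(\Delta,\bar t/2)$. Now (8) and Lemma 4.7 give $d_R(t)>\varepsilon$, so $t_R(\varepsilon)\ge\bar t-\Delta-2$. If $\bar t<2\Delta+4$, we use only $t_R(\varepsilon)\ge0$.

Consequently, $|t_R(\varepsilon)-\bar t|\le2\Delta+4$. This implies (3), because $\log^2\{1/(1-\varepsilon)\}\le C(1-\varepsilon)^{-3}$. □

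**Proof of Corollary 4.1.** Parts (a) and (b) hold because $\bar t_R(\varepsilon)$ is finite and does not depend on the order.

For (c), let $0<h\le1$. By Lemma 4.6(c),
$$\Big|\bar d_R\Big(t_*\pm\frac h{2\lambda_1}\Big)-\psi(c_\varepsilon e^{\mp h})\Big|\le\frac{2e^2c_\varepsilon^2\sqrt n}{R^2}.$$
Also, $\psi(c_\varepsilon e^{\mp h})$ differs from $\varepsilon$ by at least a positive multiple of $h$. Taking $h$ to be a large multiple of $\sqrt n/R^2$ gives $\bar t_R(\varepsilon)=t_*+O(\sqrt n/(\lambda_1R^2))$. The expansion now follows from (3), since $\log(n+R)=O(\log R)$.

If $\lambda_1\log^2R\to0$, the error is $o(1/\lambda_1)$ for every fixed $\varepsilon$. The profile then follows from the monotonicity of $d_R$. □

**Proof of Theorem 4.2.** By Lemma 4.8, $\sqrt n/R^2=o(\lambda_1)$. On the other hand, $\psi(c_\varepsilon e^{\pm2\lambda_1})$ differs from $\varepsilon$ by an amount of order $\lambda_1$. Hence, for large $n$, Lemma 4.6(a,c) gives $|\bar t_R(\varepsilon)-t_*|\le1$. For any order, it also gives
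$$\|B^t\|\le e^{-2\lambda_1(t_*+1)}\ \Rightarrow\ d_R(t)<\varepsilon,\qquad \|B^t\|\ge e^{-2\lambda_1(t_*-1)}\ \Rightarrow\ d_R(t)>\varepsilon. \tag{9}$$

For (a), apply Lemma 4.8 to the least $m$ with $jm\ge t_*+1-c_1\ell^2$. Then (9) gives $t_R(\varepsilon)\le t_*+1-c_1\ell^2+j$.

For (b), we use the classical observation of Young (1954). Let $\mu=1-\lambda_1$, and split the first column of $V$ into its odd and even parts $(v_o,v_e)$. The graph is bipartite, so a sweep without noise or centering maps $(v_o,\mu v_e)$ to $\mu^2(v_o,\mu v_e)$. This vector is not constant, because $\mu^2\ne1$. By Lemma 4.1, $\mu^2$ is an eigenvalue of $B$. Thus
$$\|B^t\|\ge\mu^{2t}\ge e^{-2\lambda_1(1+\lambda_1)t}.$$
By (9), $t_R(\varepsilon)\ge(t_*-1)/(1+\lambda_1)\ge t_*-C\log n$. □

## 5 Discussion

Theorem 4.1 reduces the mixing time of Algorithm 3.1 to a calculation with the spectrum of $D^{-1}H$. It is most informative when the mixing time is much larger than $\log^2(n+R)$, as in the planar example above. On graphs that mix in logarithmic time, the error in (3) can exceed the mixing time itself.

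The result concerns the worst starting value in an energy ball, a fixed $\tau$, and an order that is the same in every sweep. Like the theorem of Ferreira (2019), it describes simulation from the ICAR distribution itself. It makes no claim about centering on the fly in the presence of a likelihood, or about samplers that also update hyperparameters. Whether a comparable additive bound holds for non-Gaussian pairwise difference priors is a natural next question.

## Appendix: Proofs of the lemmas

**Proof of Lemma 4.1.** The matrix $V'H$ has rank $p$ and its kernel is spanned by $\mathbf 1$. Thus $\phi\mapsto z=\tau^{1/2}V'H\phi$ is a bijection from the sum-zero hyperplane onto $\mathbb R^p$. By (1), it sends $\Pi$ to $\gamma$, and $|z|^2=\tau\phi'H\phi$ for every $\phi\in\mathbb R^n$.

Since $L'=M-H$, (1) gives $BV'H=V'HM^{-1}L'$. As $HP=H$, (2) becomes
$$z_t=Bz_{t-1}+V'HM^{-1}D^{1/2}\xi_t .$$
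Using (1) and $M+M'-H=D$, we find
$$I-BB'=V'HM^{-1}(M+M'-H)(M')^{-1}HV=V'HM^{-1}D(M')^{-1}HV .$$
This is the covariance of the innovation. Hence $\|B\|\le1$, and the law of $z_t$ follows by induction. The formula for $d_R(t)$ follows from the singular value decomposition of $B^t$, because $\gamma$ and the ball are invariant under orthogonal maps. □

**Proof of Lemma 4.2.** We have $M=\frac12(H+D)+K_0$, so $\mathbf 1'M\mathbf 1=\frac12\mathbf 1'D\mathbf 1>0$. Put
$$\tilde M=M-\frac{M\mathbf 1\mathbf 1'M}{\mathbf 1'M\mathbf 1}.$$
The columns of $\tilde M$ sum to zero, so they lie in the range of $H$. By (1), $HVV'\tilde M=\tilde M$. Therefore
$$(I-B)V'\tilde MV=V'HM^{-1}\tilde MV=V'HV=I.$$

Let $b=V'K_0\mathbf 1$. By (1), $V'M\mathbf 1=b$ and $\mathbf 1'MV=-b'$. It follows that
$$(I-B)^{-1}=V'\tilde MV=\tfrac12I+S+K+E,\qquad E=\frac{2bb'}{\mathbf 1'D\mathbf 1}.$$
This is the stated formula for $B$.

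For $u=Vx$ and $v=Vy$, we have $u^*Hu=|x|^2$, $u^*Du=2x^*Sx$ and
$$x^*Ky=\tfrac12\sum_{i<j}g_{ij}(\bar u_iv_j-\bar u_jv_i)=\tfrac12\sum_{i<j}g_{ij}\{\bar u_i(v_j-v_i)-(\bar u_j-\bar u_i)v_i\}.$$
The first expression gives $|x^*Kx|\le\frac12\sum_{i<j}g_{ij}(|u_i|^2+|u_j|^2)=x^*Sx$. The second expression and the Cauchy–Schwarz inequality give the other bound in (4).

Finally, $x^*b=\frac12\sum_{i<j}g_{ij}(\bar u_i-\bar u_j)$. Hence $|x^*b|^2\le\frac18(\mathbf 1'D\mathbf 1)|x|^2$, and so $E\preceq\frac14I$. □

**Proof of Lemma 4.3.** Let $\Gamma$ be the positively oriented boundary of the sector $|\arg w|\le\pi/3$. For $w\in\Gamma$, put
$$r=|w|,\qquad J=(rI+S)^{1/2},\qquad G=(wI-W)^{-1},\qquad G_0=(wI-S)^{-1}.$$

By Lemma 4.2, for $x\neq 0$ the number $x^*Wx$ has real part at least $x^*Sx\ge|x|^2/4$ and argument in $[-\pi/4,\pi/4]$. Thus the eigenvalues of $W$ lie inside the sector. Also, $x^*Wx$ and $w|x|^2$ are separated by an angle of at least $\pi/12$, so
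$$|x^*(wI-W)x|\ge\sin(\pi/24)\,|Jx|^2 .$$
The same holds with $S$ in place of $W$. Consequently,
$$\|JGJ\|\le C,\qquad \|JG_0J\|\le C .$$

We also have $\|J^{-1}\|\le2(1+r)^{-1/2}$ and $\|S^{1/2}J^{-1}\|\le1$. By Lemma 4.2,
$$\|J^{-1}KJ^{-1}\|\le C(1+r)^{-1/2},\qquad \|J^{-1}EJ^{-1}\|\le C(1+r)^{-1}.$$
The resolvent identity gives
$$G-G_0-G_0KG_0=G_0EG_0+G_0(K+E)G(K+E)G_0 .$$
Inserting factors of $J$ and $J^{-1}$ between consecutive matrices, we obtain
$$\|G_0KG_0\|\le C(1+r)^{-3/2},\qquad \|G-G_0-G_0KG_0\|\le C(1+r)^{-2}. \tag{10}$$

The function $f$ is analytic and bounded on the sector. For a fixed graph, $G-G_0$ and $G_0KG_0$ are $O(|w|^{-2})$ at infinity. Since $B^m=f(W)$, Cauchy's formula gives
$$B^m-f(S)=\frac1{2\pi i}\int_\Gamma f(w)(G-G_0)\,dw,\qquad Y_m=\frac1{2\pi i}\int_\Gamma f(w)G_0KG_0\,dw .$$
On $\Gamma$,
$$|f(w)|=\Big(1-\frac r{|w+1/2|^2}\Big)^{m/2}\le\exp\Big\{-\frac{mr}{2(1+r)^2}\Big\}.$$
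Hence, for $a\in\{3/2,2\}$,
$$\int_\Gamma\frac{|f(w)|}{(1+r)^a}|dw|\le2\int_0^1e^{-mr/8}dr+2\int_1^\infty e^{-m/(8r)}r^{-a}dr\le Cm^{1-a}.$$
Together with (10), this gives $\|Y_m\|\le Cm^{-1/2}$ and $\|B^m-f(S)-Y_m\|\le C/m$.

It remains to compare $f(s_k)=\{(1-\lambda_k)/(1+\lambda_k)\}^m$ with $e^{-2m\lambda_k}$. If $\lambda_k\le1/2$, then
$$-2\lambda_k-\lambda_k^3\le\log\frac{1-\lambda_k}{1+\lambda_k}\le-2\lambda_k,$$
so the two numbers differ by at most $m\lambda_k^3e^{-2m\lambda_k}\le C/m$. If $1/2<\lambda_k\le2$, both have modulus at most $e^{-m}$. Thus $\|f(S)-F_m\|\le C/m$. □

**Proof of Lemma 4.4.** The claim is trivial if $\delta>1$, so assume $\delta\le1$. For real $x\ne0$, define
$$r(x)=\frac{|Xx|}{|x|},\qquad \theta(x)=\frac{x'Fx}{|x|^2}.$$
Both lie in $[0,1]$. Since $x'Yx=0$, we have $\theta(x)\le r(x)+\delta$. Multiplying by $\theta(x)$ and using $2\theta r\le\theta^2+r^2$ gives
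$$\theta(x)^2\le r(x)^2+2\delta. \tag{11}$$

Now suppose that $y=Xx\ne0$. Put $r=r(x)$ and $w=y-rx$. Since $|y|=|rx|$, we have $y'w=|w|^2/2$ and $|w|\le2|y|$. Expand
$$y'Xy=r|y|^2+w'Xw+r\,x'Xw .$$
Here $w'Xw\ge-\delta|w|^2\ge-4\delta|y|^2$. Also $\|X-X'\|\le4\sqrt\delta$, so
$$x'Xw=y'w-\{(X-X')x\}'w\ge\tfrac12|w|^2-4\sqrt\delta\,|x||w|\ge-8\delta|x|^2 .$$
As $y'Xy\le(\theta(y)+\delta)|y|^2$, we obtain $\theta(y)\ge r-5\delta-8\delta/r$. Thus $r^2\le r\theta(y)+13\delta$, and therefore
$$r(x)^2\le\theta(Xx)^2+26\delta. \tag{12}$$

Write $x_i=X^ix_0$, and let $e_1,\dots,e_p$ be the coordinate vectors.

For the lower bound, we may assume $f_k^2>28j\delta$. Take $x_0\ne0$ in the span of $e_1,\dots,e_k$, so that $\theta(x_0)\ge f_k$. Applying (11) and (12) alternately shows, by induction on $i<j$, that
$$r(x_i)^2\ge f_k^2-(28i+2)\delta>0 .$$
Hence $|x_j|^2\ge(f_k^2-28j\delta)^j|x_0|^2$ on a subspace of dimension $k$.

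For the upper bound, take $x_0$ such that $x_j$ is orthogonal to $e_1,\dots,e_{k-1}$. These vectors form a subspace of codimension at most $k-1$. If $x_j\ne0$, then $\theta(x_j)\le f_k$. Applying (12) and (11) backward from $j$ gives $r(x_i)^2\le f_k^2+28j\delta$ for all $i<j$. Hence $|x_j|^2\le(f_k^2+28j\delta)^j|x_0|^2$ on this subspace.

The Courant–Fischer formula completes the proof. □

**Proof of Lemma 4.5.** The claim is trivial if $j>t$. Otherwise let $m=\lfloor t/j\rfloor\ge t/(2j)$. Since $\|B\|\le1$,
$$\sigma_k(B^{j(m+1)})\le\sigma_k(B^t)\le\sigma_k(B^{jm}).$$
Apply Lemmas 4.3 and 4.4 to $X=B^m$ and to $X=B^{m+1}$, with $\delta=C/m$. This gives
$$e^{-4(m+1)\lambda_k}-Cj/m\le\sigma_k(B^t)^{2/j}\le e^{-4m\lambda_k}+Cj/m .$$
The number $e^{-4\lambda_kt/j}$ lies between the two exponentials, and these differ by at most $4\lambda_ke^{-4m\lambda_k}\le1/m$. □

**Proof of Lemma 4.6.** (a) Let $\Theta$ be diagonal with entries in $[0,1]$. The Markov kernel $y\mapsto N(\Theta y,I-\Theta^2)$ preserves $\gamma$ and sends $N(\Sigma z,I-\Sigma^2)$ to $N(\Theta\Sigma z,I-\Theta^2\Sigma^2)$. Markov kernels do not increase total variation. For $d_R$, note also that $\sigma_k(B^{t+1})\le\sigma_k(B^t)$.

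(b) For $0\le s\le1/2$, the family $N(sz_k,1-s^2)$ has Fisher information
$$\frac{z_k^2}{1-s^2}+\frac{2s^2}{(1-s^2)^2}\le4(1+R)^2 .$$
By the Cauchy–Schwarz inequality, this family is $(1+R)$-Lipschitz in $s$ for total variation. The distance between product measures is at most the sum of the distances between their factors.

(c) We have $\|N(\Sigma z,I)-\gamma\|_{TV}=\psi(|\Sigma z|)$. By the triangle inequality, it suffices to bound $\|N(0,I-\Sigma^2)-\gamma\|_{TV}$. The bound is trivial if some $\sigma_k^2>1/2$. Otherwise the Kullback–Leibler divergence is
$$\tfrac12\sum_k\{-\sigma_k^2-\log(1-\sigma_k^2)\}\le\tfrac12\sum_k\sigma_k^4,$$
and Pinsker's inequality applies. □

**Proof of Lemma 4.7.** Take $z=0$. The first coordinate of the Ornstein–Uhlenbeck process then has variance $v=1-e^{-4\lambda_1t}\le4\lambda_1t$. Testing the event $|y_1|\le v^{1/3}$ and using Chebyshev's inequality gives $\bar d_R(t)\ge1-2v^{1/3}$. Hence $\lambda_1\bar t\ge\alpha$. The function $\bar d_R$ is continuous on $(0,\infty)$ and tends to zero by Lemma 4.6(c). Thus $\bar t<\infty$ and $\bar d_R(\bar t)=\varepsilon$.

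Fix $|z|\le R$. For $t>0$, let $\nu_t=N(F_tz,I-F_t^2)$, where $F_t=\operatorname{diag}(e^{-2\lambda_kt})$. Put $u(t)=\|\nu_t-\gamma\|_{TV}$ and $b=u(1-u)$. We claim that
$$u'(t)\le-\frac{\lambda_1b^4}{9(n+R)}. \tag{13}$$

Let $\rho=d\nu_t/d\gamma$. Its logarithm is a strictly concave quadratic, so $\mathcal E=\{\rho>1\}$ is an ellipsoid and $u=\int(\rho-1)_+\,d\gamma$. The density satisfies
$$\partial_t\rho=\sum_k2\lambda_k(\partial_k^2-y_k\partial_k)\rho .$$
Differentiating under the integral and applying the divergence theorem gives
$$u'=\int_{\mathcal E}\partial_t\rho\,d\gamma=-\int_{\partial\mathcal E}\frac{\sum_k2\lambda_k(\partial_k\rho)^2}{|\nabla\rho|}\,\gamma\,dA\le-2\lambda_1\int_{\partial\mathcal E}|\nabla\log\rho|\,\gamma\,dA, \tag{14}$$
where $dA$ is surface measure.

We first bound the weighted area of $\partial\mathcal E$. We have
$$\gamma(\mathcal E)+\nu_t(\mathcal E^c)=1-u,\qquad \gamma(\mathcal E^c)\ge u,\qquad \nu_t(\mathcal E)\ge u .$$
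So one of the two measures gives mass at least $b/2$ to both $\mathcal E$ and $\mathcal E^c$. Their densities agree on $\partial\mathcal E$. Auxiliary Fact 4.1 therefore gives $\int_{\partial\mathcal E}\gamma\,dA\ge b/3$.

Next we discard the distant part of $\partial\mathcal E$. Write
$$\gamma(y)=(2\pi)^{-p/2}\int_{|y|}^\infty se^{-s^2/2}\,ds .$$
By Auxiliary Fact 4.2, the part of $\partial\mathcal E$ inside a ball has area at most that of the bounding sphere. Fubini's theorem then gives
$$\int_{\partial\mathcal E\cap\{|y|>r\}}\gamma\,dA\le\int_{|y|>r}|y|\,d\gamma\le\frac nr .$$
With $r=6n/b$, the part of $\partial\mathcal E$ in $\{|y|\le r\}$ thus has weighted area at least $b/6$.

Finally, we bound the gradient on that part. The mean $y_0$ of $\nu_t$ has $|y_0|\le R$. By the inequalities of Jensen and Pinsker,
$$\log\rho(y_0)\ge\int\log\rho\,d\nu_t\ge2u^2\ge2b^2 .$$
Since $\log\rho$ is concave and vanishes on $\partial\mathcal E$, every $y\in\partial\mathcal E$ with $|y|\le r$ satisfies
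$$|\nabla\log\rho(y)|\ge\frac{2b^2}{r+R}\ge\frac{b^3}{3(n+R)} .$$
Substituting into (14) proves (13).

Because $\kappa\le\beta/2$, we have $b\ge\beta/2$ whenever $|u-\varepsilon|\le\kappa$. In that range, (13) gives $u'\le-\kappa$. Every $z$ has $u(\bar t)\le\varepsilon$, and hence $u(\bar t+1)\le\varepsilon-\kappa$. Some $z$ has $u(\bar t)=\varepsilon$, and for this $z$ we get $u(\bar t-1)\ge\varepsilon+\kappa$ if $\bar t>1$. Monotonicity and $\bar d_R(0)=1$ complete the proof. □

**Proof of Lemma 4.8.** *Step 1: the spectrum.* Put $\omega=\ell/n$, $a=(n-1)/2$ and $a_i=i-(n+1)/2$. The weights are invariant under $i\mapsto n+1-i$, so eigenvectors may be taken odd or even.

For an eigenvalue $1-\cos\theta$ with $0<\theta<\pi$, the equations at sites $2,\dots,n-1$ force the eigenvector to be a multiple of $(\sin\theta a_i)_i$ or of $(\cos\theta a_i)_i$. The equation at site $n$ is $(1+\omega)v_n\cos\theta=v_{n-1}+\omega v_1$. In the two cases it reads, respectively,
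$$\tan a\theta=-\omega^{-1}\tan(\theta/2),\qquad \tan a\theta=-\omega\tan(\theta/2).$$
Each equation has exactly one root with $0<a\theta<3\pi/2$, and that root has $\pi/2<a\theta<\pi$. The two roots satisfy
$$a\theta_1=\pi-(1+o(1))\pi/\ell,\qquad a\theta_2=\pi-O(\ell/n^2).$$
Therefore, for large $n$,
$$\lambda_1\sim2\pi^2/n^2,\qquad \lambda_2/\lambda_1-1\sim2/\ell,\qquad \lambda_3\ge2\lambda_1 .$$

Let $u_i=\sin\theta_1a_i$ and $v_i=\cos\theta_2a_i$. Uniformly in $i<n$,
$$u_iv_{i+1}-u_{i+1}v_i=-(2\pi+o(1))/n .$$
Hence $u'K_0v\to-\pi$. Also $u'Hu\sim v'Hv\sim2\pi^2/n$. After normalization, $|K_{21}|\sim n/(2\pi)$.

*Step 2: a block of $m$ sweeps.* All estimates below are uniform in the admissible $m$, for which $m\lambda_1\to1$. On $[s_2,s_1]$, the derivative $f'(s)=mf(s)/(s^2-\frac14)$ is of exact order $1/m$. Lemma 4.3 therefore gives
$$X:=e^{2m\lambda_1}B^m=I-\Theta+Y+Z,$$
where $Y'=-Y$ and
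$$\|Y\|\le C/n,\qquad |Y_{21}|\ge c/n,\qquad \|Z\|\le C/n^2 .$$
Here $\Theta$ is diagonal with entries in $[0,1]$. It has $\Theta_{11}=0$, $\Theta_{22}\sim4/j$ and $\Theta_{kk}\ge1/2$ for $k\ge3$.

For real $x$, we have $x'Yx=0$ and $|(I-\Theta)x|^2\le|x|^2-x'\Theta x$. Further, $2|\Theta x||Yx|\le\frac12x'\Theta x+2|Yx|^2$. Together these give
$$|Xx|^2\le(1+C/n^2)|x|^2-\tfrac12x'\Theta x .$$
Let $|x_0|=1$, $x_i=X^ix_0$ and $Q=\sum_{i<j}x_i'\Theta x_i$. For large $n$, it follows that $|x_i|^2\le2$ for $i\le j$, and that
$$|x_j|^2\le1+Cj/n^2-Q/2. \tag{15}$$

*Step 3: a lower bound on $Q$.* We show that $Q\ge cj^2/n^2$. We may assume $Q\le j^2/n^2$. Then $x_0'\Theta x_0\le Q$ gives $x_0=\pm e_1+o(1)$. Also $|\Theta x_i|\le j/n$, so $|x_{i+1}-x_i|\le Cj/n$ for $i<j$. Thus $x_i=\pm e_1+o(1)$ uniformly in $i\le j$, with a common sign.

Let $b_i$ be the second coordinate of $x_i$. Then
$$b_{i+1}-b_i+\Theta_{22}b_i=\pm Y_{21}+o(1/n).$$
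The right sides have a common sign and modulus at least $c/n$. Put $h=\lfloor j/2\rfloor$. Summing $h$ consecutive equations gives, for $0\le i<h$,
$$ch/n\le|b_i|+|b_{i+h}|+\Theta_{22}\sum_{l<j}|b_l| .$$
Now sum over $i$ and use $h\Theta_{22}\le C$. This gives $\sum_{l<j}|b_l|\ge cj^2/n$. By the Cauchy–Schwarz inequality,
$$Q\ge\Theta_{22}\sum_{l<j}b_l^2\ge cj^2/n^2 .$$

By (15), $\|X^j\|^2\le1-cj^2/n^2$ for large $n$. Since $\lambda_1\sim2\pi^2/n^2$, the lemma follows. □
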